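# Sharpness, Dirichlet Energy, and Depth-Free Step Sizes in Polynomial Networks with Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bias-free network with activation $z^r$ and depth $h$, every interpolating minimum on normalized, non-parallel data has sharpness at least of order $r^{2h}$. We show that networks with trainable biases obey a different law, which depends on the gradient of the target and not on the depth. Consider the square loss, uniform inputs on a cube, and a polynomial target $f$ bounded by one. For activation $z^r$ with $r\ge2$, width $d$ at least a constant multiple of the input dimension, and all sufficiently large depths, the least sharpness of a global minimum lies between $c\,(1+\varepsilon^4d^{-(r-1)/r}\mathcal E_\varepsilon(f))$ and $C\,(1+d^{-(r-1)/r}\mathcal E(f))$. Here $\mathcal E(f)=\mathbb E|\nabla f|^2$, and $\mathcal E_\varepsilon$ is the same energy with the steepest $\varepsilon$-fraction of the inputs removed. The constants depend only on the activation and the input dimension. The two bounds match when $|\nabla f|$ is not concentrated on a small set, and the trimming cannot be dropped. For every other polynomial activation of degree $r\geq 2$, the same bounds hold without the width factor in the upper one. The lower bound needs no assumption on the weights. The upper bound comes from an exact analog error-correcting code, which flattens any teacher with bounded weights and preactivations at polynomial overhead. On a fixed finite dataset with bounded labels, every interpolating polynomial becomes stable at one constant step size once the network is deep enough.

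## 1 Introduction

A minimum is linearly stable under gradient descent with step size $\eta$ when its *sharpness*, the largest eigenvalue of the Hessian, is at most $2/\eta$. The least sharpness among global minima therefore gives the largest step size at which a network can rest at a perfect fit. It also determines which functions a given step size permits. Three lines of work address this quantity.

**Depth.** In deep linear networks the least sharpness grows linearly with depth [Mulayoff and Michaeli, 2020, Fang et al., 2026]. Crăciun and Ghoshdastidar [2026] proved that it grows at least like $r^{2h}$ in bias-free networks with activation $z^r$. They leave general polynomial activations and matching upper bounds open, and remark that their results carry over to networks with biases.

**Function space.** For ReLU networks with one hidden layer, stability bounds a weighted second-order variation of the represented function [Mulayoff et al., 2021, Nacson et al., 2023]. For deep networks, Ma and Ying [2021] bound the input gradient by the Hessian trace times the squared norm of the first weight matrix. Their argument does not control that norm.

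**Noise.** At zero loss, the Hessian trace measures how strongly the output responds to small independent errors in the parameters. Building a flat network is thus a problem of reliable computation with unreliable components [von Neumann, 1956].

**A two-sided law.** We connect these three views. Let $Q=[-1,1]^{d_0}$ carry the uniform probability measure $\nu$. Define the *Dirichlet energy* and its trimmed version by

$$\mathcal E(f)=\int|\nabla f|^2\,d\nu,\qquad \mathcal E_\varepsilon(f)=\inf_{\nu(A)\ge1-\varepsilon}\int_A|\nabla f|^2\,d\nu .$$

Fix a real polynomial activation $\sigma$ of degree $r\ge2$. Let $S_{h,d}(f)$ be the infimum of the sharpness of $L(\theta)=\int(p_\theta-f)^2d\nu$ over all zeros of $L$. The infimum ranges over scalar-output networks $p_\theta$ with biases, depth $h$, and hidden widths at most $d$. Put

$$\delta=d^{-(r-1)/r},\qquad \delta_*=\begin{cases}\delta&\text{if }\sigma(z)=z^r,\\ 1&\text{otherwise.}\end{cases}$$

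**Theorem 1 (Least sharpness and Dirichlet energy).** *There are $c,C>0$ depending only on $\sigma$ and $d_0$, and $C_0$ depending only on $r$, such that the following holds for every polynomial $f$ with $|f|\le1$ on $Q$.*

1. *For all $h\ge2$, $d\ge1$ and $0<\varepsilon<1$,*
$$S_{h,d}(f)\ \ge\ \max\{2,\ c\,\varepsilon^4\,\delta\,\mathcal E_\varepsilon(f)\}.$$
2. *There is $h_0=h_0(\sigma,f)$ such that, for all $h\ge h_0$ and $d\ge C_0d_0$,*
$$S_{h,d}(f)\ \le\ C\,\big(1+\delta_*\,\mathcal E(f)\big).$$

Neither bound involves the depth, the degree of $f$, or the size of the weights. The upper bound holds even for the Hessian trace.

Call $f$ *$\tau$-spread* if $(\int|\nabla f|\,d\nu)^2\ge\tau\,\mathcal E(f)$. Write $\eta_{\max}=2/S_{h,d}(f)$ for the supremum of the step sizes at which some global minimum is linearly stable.

**Corollary 2 (Critical step size).** *Let $f$ be a $\tau$-spread polynomial with $|f|\le1$ on $Q$, and let $h\ge h_0$ and $d\ge C_0d_0$. If $\sigma(z)=z^r$, then*

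$$\eta_{\max}\ \asymp\ \min\Big\{1,\ \frac{d^{(r-1)/r}}{\mathcal E(f)}\Big\},$$

*with constants depending only on $r,d_0,\tau$. For general $\sigma$, we have $\eta_{\max}\asymp\min\{1,1/\mathcal E(f)\}$ with constants depending only on $\sigma,d_0,\tau,d$.*

**Direct implications.** First, the $r^{-2h}$ ceiling does not survive trainable biases. The bias-free theorems of Crăciun and Ghoshdastidar are unaffected, but their remark on biases cannot apply to the depth scaling. Second, even the $1/h$ ceiling of deep linear networks disappears. A quadratic network of fixed width represents $f(x)=x_1$ with bounded sharpness at every large depth. Third, stability in these networks is a Sobolev constraint. For $\eta$ below a constant and bounded polynomial targets, energy $O(1/(\eta\delta_*))$ suffices for a stable representation at large depth. Trimmed energy $O(1/(\varepsilon^4\eta\delta))$ is necessary at every depth.

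Our technical contributions are as follows.

- **A lower bound without weight norms** (Theorem 3). It holds for the population loss, and for the empirical loss given order $\varepsilon^{-2}h^2d^2$ uniform samples.
- **Exact error correction** (Theorem 4). A teacher of depth $h_T$ and width $w$, with parameters and preactivations bounded by $R$, has an exactly equivalent student that satisfies the upper bound. The student has depth $O(h_T\log(wR))$ and width $O(h_T(w+\log R))$.
- **The opposite regime** (Theorem 5 and Proposition 7). On a fixed dataset with bounded labels and at large depth, stability at a small constant step size excludes no interpolating polynomial. Without biases, every non-monomial activation also has least sharpness bounded in depth on a fixed dataset of non-parallel inputs.

Our results concern the existence and linear stability of minima. We do not claim that training from a random initialization finds the minima we construct.

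Section 2 states the results and explains the mechanisms. Section 3 discusses earlier work, and Section 4 discusses limitations. The appendices contain the proofs.

## 2 Main Results

**Notation and Setting.** The network is

$$z_1=W_1x+b_1,\qquad z_k=W_k\sigma(z_{k-1})+b_k\quad(2\le k\le h),\qquad p_\theta(x)=z_h\in\mathbb R,$$

and all weights and biases are trainable. Put $a_1=(1,x)$, $a_k=(1,\sigma(z_{k-1}))$ and $g_k=\partial p_\theta/\partial z_k$. The gradient of $p_\theta$ with respect to $(b_k,W_k)$ is $g_ka_k^\top$, so

$$|\nabla_\theta p_\theta(x)|^2=\sum_{k=1}^h|g_k(x)|^2\,|a_k(x)|^2. \tag{1}$$

For a probability measure $\mu$ on $Q$, the Hessian of $\int(p_\theta-f)^2d\mu$ at any of its zeros is

$$G_\mu(\theta)=2\int\nabla_\theta p_\theta\,\nabla_\theta p_\theta^\top\,d\mu .$$

We write $\mathcal E^\mu_\varepsilon$ for the trimmed energy with $\mu$ in place of $\nu$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\sigma$ and $d_0$.

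We allow widths *at most* $d$. If $\sigma$ has a real root, the widths can be made exactly $d$ without changing $\lambda_{\max}(G_\mu)$, by adding unconnected neurons whose bias is that root.

### 2.1 Stability Bounds the Input Gradient

**Theorem 3 (Sharpness lower bound).** *Let $h\ge2$, $d\ge1$ and $0<\varepsilon<1$, and let $f$ be a polynomial with $|f|\le1$ on $Q$.*

1. *Every network of depth $h$ and widths at most $d$ with $p_\theta=f$ satisfies $\lambda_{\max}(G_\nu(\theta))\ge c\,\varepsilon^4\delta\,\mathcal E_\varepsilon(f)$.*
2. *Let $\mu$ be the empirical measure of $N\ge C\varepsilon^{-2}h^2d^2$ independent uniform inputs, labeled by $f$. With probability at least $1-e^{-\varepsilon^2N/16}$, every interpolating network of depth $h$ and widths at most $d$ satisfies $p_\theta=f$ and $\lambda_{\max}(G_\mu(\theta))\ge c\,\varepsilon^4\delta\,\mathcal E^\mu_\varepsilon(f)$.*

**Why the weights drop out.** The chain rule gives $\partial_ip_\theta=\langle g_k,\partial_iz_k\rangle$. A steep function can therefore have a small $g_k$ only if $z_k$ varies quickly. A polynomial of degree $r^{k-1}$ cannot vary much faster than its degree allows, relative to its size, except on a small set. So $z_k$ must be large, and the next layer pays for this through $|a_{k+1}|^2$.

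Following Crăciun and Ghoshdastidar, we average the layers geometrically with weights proportional to $r^{-k}$. The activation norms cancel. The degrees cost only a constant, since $\sum_kr^{-k}\log r^k<\infty$.

**Relation to the bias-free law.** Without biases and with $\sigma(z)=z^r$, Euler's identity gives $x\cdot\nabla p_\theta=r^{h-1}p_\theta$. The factor $r^{2h}$ can thus be read as a squared input derivative. Homogeneity forces every interpolant to be steep at the data, whereas a network with biases need not be.

### 2.2 Flat Representations by Error Correction

**Theorem 4 (Flat representation).** *Let $K\subseteq Q$ be compact, and let $f$ be a polynomial with $|f|\le1$ on $K$. In each of the two cases below, there is a network of depth exactly $h$ and widths at most $d$ such that $p_\theta=f$ identically and*

$$|\nabla_\theta p_\theta(x)|^2\le C\big(1+\delta_*|\nabla f(x)|^2\big)\qquad\text{for all }x\in K. \tag{2}$$

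1. ***Fixed width.** $d\ge C_0d_0$ and $h\ge h_0(\sigma,f,K)$.*
2. ***Polynomial overhead.** The function $f$ is computed by a network with activation $\sigma$, depth $h_T$ and widths at most $w$, whose parameters, and whose preactivations on $K$, are bounded in absolute value by $R\ge2$. Moreover, $h\ge Ch_T\log(wR)$ and $d\ge Ch_T(w+\log R)$.*

The bound is pointwise, so one network serves every dataset in $K$. It also covers stochastic gradient descent with any batch size. If $\eta$ times the right side of (2) is at most one on $K$, then every linearized minibatch step is nonexpansive.

**The code.** We store a number $s\in[-1,1]$ together with $A(s)^M$, where $A(s)$ is a $2\times2$ matrix with trace $s$ and determinant one. The entries of $A(s)^M$ are bounded polynomials, and the matrix moves at speed of order $M$ as $s$ varies. An error in storage therefore changes the decoded value by only a $1/M$ fraction of its size. We give an encoder and a decoder whose own sensitivity is bounded independently of $M$.

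The network encodes $x$, computes the codeword of $f(x)$, and decodes it. Errors made while encoding the input are passed on as changes of $x$, and they produce the term $|\nabla f|^2$. All remaining errors contribute a constant.

**Computing on codewords.** At fixed width we repeat the computation many times and average the resulting codewords. For a teacher, this could take exponentially many layers.

To obtain polynomial overhead, we instead evaluate the Lagrangian of the computation. It equals the correct output and is stationary in all intermediate values, so their errors have no first-order effect. Its evaluation takes two layers, which we make insensitive by running them at large amplitude. This amplifies errors in the following layer, where the code absorbs them.

Theorem 1 follows from Theorems 3 and 4. The lower bound $2$ is the Hessian entry of the output bias, and the upper bound uses $\lambda_{\max}(G_\nu)\le\operatorname{tr}G_\nu$.

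For Corollary 2, take $\varepsilon=\tau/4$. If $\nu(A)\ge1-\varepsilon$, Cauchy–Schwarz on the complement of $A$ gives $\int_A|\nabla f|\,d\nu\ge\frac12\sqrt{\tau\mathcal E(f)}$. Hence $\mathcal E_\varepsilon(f)\ge\tau\mathcal E(f)/4$, and the two bounds of Theorem 1 match.

### 2.3 Finite Datasets and the Role of Biases

Theorem 3 needs many samples relative to the size of the network. When the dataset is fixed and the depth grows, the gradient term disappears.

**Theorem 5 (Every interpolant can be flat).** *Let $x_1,\dots,x_N\in Q$, and let $f$ be any polynomial with $|f(x_n)|\le1$ for all $n$. For $d\ge C_0d_0$ and all sufficiently large $h$, some network of depth $h$ and widths at most $d$ satisfies $p_\theta=f$ and $|\nabla_\theta p_\theta(x_n)|^2\le C$ for all $n$. The constant $C$ does not depend on $N$, the inputs, or $f$.*

In particular, for distinct inputs and labels in $[-1,1]$, the critical step size lies between $1/C$ and $1$ at all large depths. The same construction shows that some trimming is necessary in Theorem 1.

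**Proposition 6 (Trimming is necessary).** *Let $d_0=1$ and $d\ge C_0$. There are polynomials $f_n$, bounded by one on $Q$, such that $\limsup_{h\to\infty}S_{h,d}(f_n)=o(\mathcal E(f_n))$ as $n\to\infty$.*

Finally, removing the biases does not restore the exponential law unless the activation is a monomial.

**Proposition 7 (Bias-free networks).** *Suppose $\sigma$ has at least two nonzero coefficients. Fix a finite dataset with nonzero, pairwise non-parallel inputs. There are $d$ and $C'$, depending on $\sigma$ and the dataset, such that at every sufficiently large depth some bias-free network of widths at most $d$ interpolates with sharpness at most $C'$.*

## 3 Related work

**Sharpness of linear and polynomial networks.** Mulayoff and Michaeli [2020] found the least sharpness of deep linear networks with whitened inputs. Fang et al. [2026] extended the formula to every input covariance. Crăciun and Ghoshdastidar [2026] is our starting point. We use their layer weights, and our factor $\delta$ is the deep limit of their width factor. Where they use Euler's identity, we use a bound on logarithmic derivatives, in the spirit of the classical estimate of Macintyre and Fuchs [1940]. Vardhan et al. [2026] determine the order of the least Hessian trace of two-layer homogeneous networks on multi-index data, including its decay with width.

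**Stability in function space.** Nacson et al. [2023] give both necessary and sufficient conditions for stable representation by shallow ReLU networks. Ma and Ying [2021] connect flatness to Sobolev seminorms at any depth. For polynomial networks, Theorem 3 removes their dependence on the weights at the price of trimming, and Theorem 4 supplies a converse. Wen et al. [2023] show that flattest ReLU networks can memorize. Theorem 5 is a related statement that applies to every interpolating polynomial. We know of no earlier two-sided description, independent of depth and weights, for a deep nonlinear architecture.

| Setting | Result on the least sharpness | Reference |
|---|---|---|
| Deep linear | Exact, linear in depth | Mulayoff and Michaeli [2020]; Fang et al. [2026] |
| Shallow ReLU | Bounds by second-order variation | Mulayoff et al. [2021]; Nacson et al. [2023] |
| Deep, general activation | Sobolev lower bound on the trace, involving $W_1$ | Ma and Ying [2021] |
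| Deep monomial, no biases | Lower bound of order $r^{2h}$ | Crăciun and Ghoshdastidar [2026] |
| Deep polynomial, with biases | Depth-free bounds by Dirichlet energy | Theorem 1 |

Table 1: Results on the least sharpness of global minima.

**Reliable analog computation.** Protecting a real number by mapping it to a long bounded curve goes back to Shannon [1949]. Zlokapa et al. [2024] construct fault-tolerant neural networks from periodic grid codes, and point out that plain repetition is inefficient for analog noise. Our errors are infinitesimal, but the code must be exactly polynomial and the activations themselves contribute to the cost.

The Lagrangian form of backpropagation appears in LeCun [1988]. Correcting first-order errors with adjoints is known in numerical analysis [Langlois, 2001]. Extracting squares from a polynomial activation by finite differences is standard [see Kidger and Lyons, 2020].

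## 4 Discussion and Conclusion

For sufficiently deep polynomial networks with biases and bounded polynomial targets, the critical step size of the population loss is controlled from both sides by the input gradient of the target. On a fixed dataset, additional depth removes even this constraint. Among polynomial activations of degree at least two, only the bias-free monomial case forces the least sharpness on a fixed non-parallel dataset to grow with depth.

Several questions remain. When the gradient concentrates on a small set, our two bounds differ, and Proposition 6 shows that the answer is not simply $\mathcal E(f)$. We determine the dependence on width only for monomial activations. We have not optimized the dependence on $\varepsilon$ or $d_0$, and our lower-bound constant can be exponentially small in $d_0$. We treat scalar outputs and exact fits only.

The constructed networks use large weights and exact cancellations, so the region in which they are flat may be small. Instabilities seen in training polynomial networks with biases may therefore still depend on depth. Under the hypotheses of Theorem 4, however, they cannot be explained by a depth-induced absence of stable minima.

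## A Proof of the Sharpness Lower Bound

Section A.1 bounds the speed of a layer by the size of its activations. Section A.2 combines the layers, and Section A.3 proves Theorem 3.

### A.1 Preparatory Lemmas

**Lemma 8 (Logarithmic derivatives).** *Let $u:\mathbb R\to\mathbb R^n$ be a polynomial map of degree at most $D\ge1$ with no real zero, and put*

$$\varrho(x)=\max_{1\le m\le D}\Big(\frac{|u^{(m)}(x)|}{|u(x)|}\Big)^{1/m}.$$

*Then $\int_{-1}^1\varrho^{1/2}\,dx\le4D$.*

*Proof.* Let $\gamma$ be a standard Gaussian vector and $q=\langle\gamma,u\rangle$. Put $\varrho_\gamma(x)=\sum_\zeta|x-\zeta|^{-1}$, summed over the complex roots of $q$ with multiplicity. The ratio $q^{(m)}/q$ is $m!$ times the $m$-th elementary symmetric function of the numbers $(x-\zeta)^{-1}$. Hence $|q^{(m)}/q|\le\varrho_\gamma^m$.

For a nonzero real vector $v$, the difference $\mathbb E\log|\langle\gamma,v\rangle|-\log|v|$ is a finite constant independent of $v$. If $u^{(m)}(x)\neq0$, Jensen's inequality therefore gives

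$$\Big(\frac{|u^{(m)}(x)|}{|u(x)|}\Big)^{1/(2m)}=\exp\mathbb E\log\Big|\frac{q^{(m)}(x)}{q(x)}\Big|^{1/(2m)}\le\mathbb E\,\varrho_\gamma(x)^{1/2}.$$

Finally, $\varrho_\gamma^{1/2}\le\sum_\zeta|x-\zeta|^{-1/2}$, and each of these at most $D$ terms has integral at most $4$ over $[-1,1]$. □

**Lemma 9 (Speed of a layer).** *Let $z:\mathbb R\to\mathbb R^n$ be a polynomial map with $n\le d$. Let $u=(1,\sigma(z))$, and define $\varrho$ as in Lemma 8. There is $C_\sigma\ge1$, depending only on $\sigma$, such that for all real $x$,*

$$\delta\,|z'(x)|^2\le C_\sigma\,\varrho(x)^2\,|u(x)|^{2/r}.$$

*Proof.* Let $\alpha$ be the leading coefficient of $\sigma$. Fix $\rho>0$, and let $s_j$ be the maximum of $|\sigma(z_j)|$ on the closed complex disc of radius $\rho$ about $x$.

The image of this disc under $z_j$ is connected. It lies in the union of the discs of radius $(s_j/|\alpha|)^{1/r}$ about the $r$ roots of $\sigma$. Its diameter is therefore at most $2r(s_j/|\alpha|)^{1/r}$, and Cauchy's estimate gives

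$$\rho\,|z_j'(x)|\le2r\,(s_j/|\alpha|)^{1/r}.$$

By Taylor expansion and Minkowski's inequality,

$$\Big(\sum_js_j^2\Big)^{1/2}\le\sum_{m\ge0}|u^{(m)}(x)|\frac{\rho^m}{m!}\le e^{\rho\varrho(x)}|u(x)|.$$

Hölder's inequality gives $\sum_js_j^{2/r}\le\delta^{-1}(\sum_js_j^2)^{1/r}$. Combine the three bounds with $\rho=1/\varrho(x)$. If $\varrho(x)=0$, let $\rho\to\infty$ instead. □

### A.2 Combining the Layers

Put $t_k=(2d_0(2r)^k/\varepsilon)^2$. Define the *regular set* $\mathcal R_{\theta,\varepsilon}$ to consist of all $x\in Q$ such that

$$\delta\,|\partial_iz_k(x)|^2\le C_\sigma\,t_k^2\,|a_{k+1}(x)|^{2/r}\qquad(1\le k<h,\ 1\le i\le d_0). \tag{3}$$

**Proposition 10.** *For every network of depth $h\ge2$ and widths at most $d$, we have $\nu(\mathcal R_{\theta,\varepsilon})\ge1-\varepsilon$. If $|p_\theta|\le1$ on $Q$, then for every probability measure $\mu$ on $Q$,*

$$\lambda_{\max}(G_\mu(\theta))\ge c\,\varepsilon^4\delta\int_{\mathcal R_{\theta,\varepsilon}}|\nabla p_\theta|^2\,d\mu .$$

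*Proof.* Write $\mathcal R=\mathcal R_{\theta,\varepsilon}$, $p=p_\theta$ and $\lambda=\lambda_{\max}(G_\mu(\theta))$.

*Step 1: the regular set is large.* The map $a_{k+1}$ has degree at most $r^k$. Apply Lemmas 8 and 9 on each segment of $Q$ parallel to the $i$-th axis. Condition (3) can fail only where $\varrho>t_k$. This is at most a fraction $2r^k/\sqrt{t_k}=\varepsilon/(d_02^k)$ of the segment. Summing over $i$ and $k$ proves the first claim.

*Step 2: one layer.* Fix $i$, and put $H_k=(r^{k-1}+1)^{d_0}$. Both $\partial_iz_k$ and $a_k$ have degree at most $r^{k-1}$. Their values therefore span spaces $V_k$ and $U_k$ of dimension at most $H_k$.

Let $\hat g_k$ be the orthogonal projection of $g_k$ onto $V_k$. Compress $G_\mu$ to the subspace $V_k\otimes U_k$ of the parameters of layer $k$. The largest eigenvalue of the compression is at least its trace divided by $H_k^2$, so

$$\lambda\ge H_k^{-2}\int|\hat g_k|^2|a_k|^2\,d\mu .$$

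Since $\partial_ip=\langle\hat g_k,\partial_iz_k\rangle$, condition (3) gives

$$\lambda\ge\frac1{C_\sigma H_k^2t_k^2}\int_{\mathcal R}\delta\,(\partial_ip)^2\,\frac{|a_k|^2}{|a_{k+1}|^{2/r}}\,d\mu\qquad(k<h).$$

For the last layer, compression to $U_h$ gives $\lambda\ge H_h^{-2}\int_{\mathcal R}|a_h|^2d\mu$.

*Step 3: geometric mean.* Put $\kappa=\sum_{k=1}^hr^{h-k}$ and $w_k=r^{h-k}/\kappa$. Take the geometric mean of these $h$ bounds with weights $w_k$, and apply Hölder's inequality to the product of the integrals. Since $w_{k+1}=w_k/r$, the powers of $|a_2|,\dots,|a_h|$ cancel. The remaining factor $|a_1|^{2w_1}$ is at least one.

Since $w_k\le r^{1-k}$, we have $\prod_kH_k^{2w_k}\le C$ and $\prod_kt_k^{2w_k}\le C\varepsilon^{-4}$, uniformly in $h$. Hence

$$\lambda\ge c\,\varepsilon^4\int_{\mathcal R}\big(\delta\,(\partial_ip)^2\big)^{1-1/\kappa}\,d\mu .$$

*Step 4: removing the exponent.* Markov's inequality states that a polynomial of degree at most $D$ bounded by one on $[-1,1]$ has derivative bounded there by $D^2$. Since $\deg p\le\kappa$, it gives $|\partial_ip|\le\kappa^2$ on $Q$. Therefore $(\delta(\partial_ip)^2)^{1/\kappa}\le\kappa^{4/\kappa}\le e^{4/e}$, and the exponent $1-1/\kappa$ can be replaced by one at a constant cost. Averaging over $i$ completes the proof. □

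### A.3 Proof of Theorem 3

Part 1 is Proposition 10 with $\mu=\nu$.

For part 2, first fix the widths, and let $P\le Chd^2$ be the number of parameters. Consider the semialgebraic set of tuples $(\theta,x_1,\dots,x_N)$ for which $p_\theta\ne f$ but $p_\theta(x_n)=f(x_n)$ for all $n$. Its dimension is at most $P+N(d_0-1)$, which is less than $Nd_0$ because $N>P$. Its projection onto the inputs is thus a null set. Almost surely, every interpolating network represents $f$.

Raising (3) to the power $r$ describes $\mathcal R_{\theta,\varepsilon/2}$, within $Q$, by at most $d_0h$ polynomial inequalities of degree at most $4r^{h+1}$ in $(\theta,x)$. Goldberg and Jerrum [1995] show that a class with $P$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2P\log_2(8eDs)$. Our class therefore has VC dimension at most $Ch^2d^2$.

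The standard VC bound gives

$$\mathbb E\sup_\theta\big|\mu(\mathcal R_{\theta,\varepsilon/2})-\nu(\mathcal R_{\theta,\varepsilon/2})\big|\le C\sqrt{h^2d^2/N},$$

which is at most $\varepsilon/4$ under the assumption on $N$. By McDiarmid's inequality, the supremum exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon^2N/8}$. A union bound over the at most $d^h$ choices of widths leaves a failure probability of at most $e^{-\varepsilon^2N/16}$.

Outside this event, $\mu(\mathcal R_{\theta,\varepsilon/2})\ge1-\varepsilon$ for all $\theta$. Proposition 10 gives the claim. □

## B Construction of Flat Networks

Section B.1 reduces the problem to arithmetic programs, and Section B.2 constructs the code. Sections B.3 and B.4 prove the two parts of Theorem 4.

### B.1 From Programs to Networks

A *program* of length $T$ maps an input $u_0$ to an output $u_T$ by

$$v_t=m_t(u_{t-1}),\qquad u_t=C_tv_t+c_t\qquad(1\le t\le T).$$

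Here $m_t$ is a list of $n_t$ monomials of degree one or two, with repetitions allowed. The matrix $C_t$ and the vector $c_t$ are arbitrary. We call $u_t$ a *state* and the entries of $v_t$ *nodes*. To *carry* a coordinate means to copy it through a step by a dedicated node of degree one.

For a scalar output, the *sensitivity* of a node is the derivative of the output with respect to the value of that node, with all later steps recomputed. Let $\gamma_t^2$ be the sum of the squared sensitivities in step $t$. The *cost* of a set of nodes is the sum of their squared sensitivities.

**Lemma 11 (Compilation).** *Take a program with scalar output, integer multiplicities $\ell_t\ge1$, and gains $B_t\ge1$. If $\sigma(z)=z^r$, any $B_t>0$ is allowed. There is a network of depth $T+1$, with hidden widths at most $2(r+1)\ell_tn_t$, that computes the same polynomial and satisfies*

$$|g_t|^2\le C\,\frac{\gamma_t^2}{\ell_tB_t^2},\qquad|a_{t+1}|^2\le C\beta_t,\qquad\beta_t:=1+\ell_tn_tB_t^{2r}.$$

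*At each input, $C$ depends only on $\sigma$ and an upper bound on $|u_{t-1}|_\infty$.*

*Proof.* Put $\sigma_B(s)=B^{-r}\sigma(Bs)$. The translates $\sigma_B(s+j)$, $0\le j\le r$, form a basis of the polynomials of degree at most $r$, because their successive finite differences have degrees $r,r-1,\dots,0$. This basis depends continuously on $1/B\in[0,1]$, and it does not depend on $B$ when $\sigma(z)=z^r$. So $s$ and $s^2$ have uniformly bounded coefficients in it.

Using $4s_1s_2=(s_1+s_2)^2-(s_1-s_2)^2$, write each node of step $t$ as a combination of at most $2(r+1)$ neurons of its own, with coefficients $O(B_t^{-r})$. Each preactivation is $B_t$ times a sum of at most two signed state coordinates and an integer in $[0,r]$. Repeat each neuron $\ell_t$ times and divide its coefficient by $\ell_t$. The next state, and hence the next preactivation, is affine in these activations.

At these neurons, $\sigma=O(B_t^r)$ and $\sigma'=O(B_t^{r-1})$. The first estimate bounds $a_{t+1}$. By the second, the derivative of the output with respect to a preactivation is the sensitivity of its node times $O(1/(\ell_tB_t))$. Squaring and summing bounds $g_t$. □

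Put $\beta_0=1+d_0$. When the states are bounded, (1) becomes

$$|\nabla_\theta p_\theta|^2\le C\Big(\sum_{t=1}^T\frac{\beta_{t-1}\gamma_t^2}{\ell_tB_t^2}+\beta_T\Big). \tag{4}$$

Gains and multiplicities equal one unless we specify otherwise.

### B.2 The Code

Define

$$A=A(s)=\begin{pmatrix}s&-1\\1&0\end{pmatrix},\qquad\Phi_m(\Delta)=\frac1m\operatorname{tr}(A^{1-m}\Delta).$$

For $|s|\le1$, write $s=2\cos\varphi$. The entries of every integer power of $A$ have the form $\pm\sin(j\varphi)/\sin\varphi$, so they are bounded by $2/\sqrt3$. In particular, $\|\Phi_m\|=O(1/m)$.

The differential of $Y\mapsto Y^k$ at $Y=A^m$ sends $\Delta$ to $\sum_{j=0}^{k-1}A^{mj}\Delta A^{m(k-1-j)}$. Cyclicity of the trace gives

$$\Phi_{mk}\big(d(Y^k)\big)=\Phi_m(dY). \tag{5}$$

Let $\mathcal M=\{2^{2^j}:j\ge0\}$.

**Lemma 12 (Encoder and decoder).** *For $M\in\mathcal M$ there are programs $\mathrm{Enc}$ and $\mathrm{Dec}$, of length $O(\log M)$ and with $O(1)$ nodes per step, such that:*

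1. *$\mathrm{Enc}(s)=(s,A(s)^M)$ and $\mathrm{Dec}(\mathrm{Enc}(s))=s$. The differential of $\mathrm{Dec}$ at $\mathrm{Enc}(s)$ is $(ds,dE)\mapsto\Phi_M(dE)$.*
2. *For $|s|\le1$, the program $\mathrm{Dec}\circ\mathrm{Enc}$ has states of size $O(1)$ and total cost $O(1)$.*
3. *For $|s|\le1$, the derivative of any output of $\mathrm{Enc}$ with respect to its input or any of its nodes is $O(M)$.*

*All constants are absolute.*

*Proof.* *Step 1: the encoder.* Square $A(s)$ repeatedly while carrying $s$. The differential of $Y\mapsto Y^k$ at a power of $A$ is a sum of $k$ bounded terms, which proves claim 3.

*Step 2: one decoding stage.* The decoder lowers the exponent along the sequence $M,\sqrt M,\dots,4,2,1$. Consider a stage from exponent $mk$ to exponent $m$, where either $k=m$ or $(m,k)=(1,2)$. Its input is $(s,E)$, and $E=A^{mk}$ in the unperturbed run. Carrying values as needed, compute in order

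$$Y=A(s)^m,\qquad Z=Y^k,\qquad X=\operatorname{adj}(Z)\,Y,\qquad E_{\rm new}=Y+\tfrac1kX(E-Z).$$

The first two computations use repeated squaring, or a single linear step for $Y$ when $m=1$. The last two take one step each, since the adjugate of a $2\times2$ matrix is linear in its entries. The stage has length $O(\log 2m)$, and it passes on $(s,E_{\rm new})$.

In the unperturbed run, $Z=E$, $X=A^{m-mk}$ and $E_{\rm new}=A^m$. Since $E-Z=0$, perturbations of $X$ have no first-order effect, and

$$\Phi_m(dE_{\rm new})=\Phi_m(dY)+\Phi_{mk}(dE)-\Phi_{mk}(dZ). \tag{6}$$

For a perturbation made before the computation of $Z$ starts, (5) cancels the first and third terms. Thus $\Phi_m(dE_{\rm new})=\Phi_{mk}(dE)$ for every perturbation of the input $(s,E)$ of the stage.

After the last stage, output $\operatorname{tr}E_{\rm new}$. Since $\operatorname{tr}A=s$ and $\Phi_1=\operatorname{tr}$, claim 1 follows by induction over the stages.

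*Step 3: cost.* All states are bounded, since they consist of $s$ and entries of powers of $A$. In the stage ending at exponent $m$, the nodes that carry $s$ or first compute $Y$ have sensitivity zero. By (5) and (6), all other nodes have sensitivity $O(1/m)$. The stage therefore costs $O(m^{-2}\log2m)$, and these costs have a bounded sum.

In the encoder, the nodes carrying $s$ have sensitivity zero by claim 1. By (5), the nodes producing $A^{2^j}$ have sensitivity $O(2^{-j})$. These costs also have a bounded sum. Finally, the stage lengths sum to $O(\log M)$. □

**Lemma 13 (Storage).** *For every $T\ge1$, there is a program of length exactly $T$ computing the identity, with $O(1)$ nodes per step, whose states and total cost are $O(1)$ on $[-1,1]$.*

*Proof.* For $T$ below an absolute constant, carry the input. Otherwise choose $M\in\mathcal M$ with $T\le M\le T^2$. Encoding and decoding take $O(\log T)\le T$ steps. Between them, carry the codeword for the remaining steps. This adds cost $O(T/M^2)=O(1)$. □

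### B.3 Proof of Theorem 4, Part 1

*Step 1: the common layout.* Suppose $f$ has a program with $s_f$ nodes in total and length $T_f$, whose states are bounded by one on $K$. Let $\Gamma\ge2$ bound both $|\nabla f|$ and all node sensitivities on $K$.

For $M\in\mathcal M$, consider inputs $\xi=(x_i,E_i)_{i\le d_0}$ and the five-output polynomial map

$$F(\xi)=\mathrm{Enc}\Big(f\big(\mathrm{Dec}(x_1,E_1),\dots,\mathrm{Dec}(x_{d_0},E_{d_0})\big)\Big).$$

This formula gives a program $\mathcal F$ of length $T'=T_f+O(\log M)$. At the codeword $\xi$ of a point $x\in K$, Lemma 12 gives

$$d(\mathrm{Dec}\circ F)=\sum_i\partial_if(x)\,\Phi_M(dE_i), \tag{7}$$

where the $i$-th copy of $\Phi_M$ is taken at $s=x_i$. When $\mathcal F$ is followed by $\mathrm{Dec}$, its nodes cost at most $Cs_f\Gamma^2$. This bound does not depend on $M$.

Our final program has four blocks:

1. Encode each coordinate of $x$.
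2. Run a *middle block* that computes $F$ exactly.
3. Decode.
4. Store the result, using Lemma 13, until the desired length is reached.

It computes $f$ identically. By (7) and Lemma 12, the first block costs at most $C|\nabla f(x)|^2$. The last two blocks cost at most $C$. These three blocks have $O(d_0)$ nodes per step, with an absolute constant. It remains to design the middle block.

*Step 2: a narrow program for $f$.* Carry $x$, a running monomial, and a running sum, and add the monomials of $f$ one at a time. Scale the running sum by a constant so that it stays in $[-1,1]$, and undo the scaling in the last step. This program has at most $d_0+3$ nodes per step.

*Step 3: averaging.* Carry $\xi$ and a five-coordinate accumulator that starts at zero. Run $J$ copies of $\mathcal F$ one after another, each adding $F(\xi)/J$ to the accumulator. All states remain bounded.

Sensitivities within each copy are divided by $J$, so the copies together cost at most $Cs_f\Gamma^2/J$. A node carrying the accumulator has sensitivity $O(1/M)$. A node carrying $\xi$ affects only the copies not yet started, so (7) bounds its sensitivity by $O(\Gamma/M)$. The middle block therefore costs at most

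$$C\,\frac{s_f\Gamma^2}{J}+C\,\frac{J\,(T_f+\log M)\,\Gamma^2}{M^2}.$$

Choose $J\ge s_f\Gamma^2$, and then choose $M$ so large that the second fraction is at most one. The middle block now costs at most $C$.

*Step 4: compilation.* The program has bounded states on $K$ and $O(d_0)$ nodes per step, with an absolute constant. Lemma 11 gives widths at most $C_0d_0$, and (4) gives (2) with $\delta_*=1$. The storage block lets us reach every sufficiently large depth.

If $\sigma(z)=z^r$, use multiplicity $\ell=\lfloor d/(C_0d_0)\rfloor$ and gain $B=\ell^{-1/(2r)}$ throughout the first block. Then $\ell B^{2r}=1$, so every $\beta_t$ stays bounded. The contribution of the first block to (4) is multiplied by

$$\frac1{\ell B^2}=\ell^{-(r-1)/r}\le C\delta .$$

This proves (2). The length of the program does not depend on $d$. □

### B.4 Proof of Theorem 4, Part 2

We keep the layout of Section B.3 and replace the middle block.

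*Step 1: a program for the teacher.* For each hidden layer of the teacher, compute the first $r$ powers of the coordinates of $z_k/R$ in at most $r$ steps. The next vector $z_{k+1}/R$ is affine in these powers. All states are bounded by one on $K$, and each step has $O(w)$ nodes and coefficients of size $O(R^{r+1})$. The chain rule allows us to take

$$T_f\le Ch_T,\qquad s_f\le Cwh_T,\qquad\log\Gamma\le Ch_T\log(wR). \tag{8}$$

*Step 2: the Lagrangian.* The program $\mathcal F$ has $n\le s_f+C\log M$ nodes in total, and $T'\le n$. Write its recursion as $v_t=q_t(v_{t-1})$, where $v_0=\xi$, $q_1=m_1$, and $q_t(v)=m_t(C_{t-1}v+c_{t-1})$ for $t\ge2$.

For each of its five outputs $j$, let $\pi_t^j$ be the vector of derivatives of that output with respect to the nodes $v_t$. These *adjoints* satisfy

$$\pi^j_{T'}=C_{T'}^\top e_j,\qquad\pi^j_{t-1}=Dq_t(v_{t-1})^\top\pi^j_t. \tag{9}$$

By Lemma 12 and the chain rule, their entries are bounded by $\Theta:=CM\Gamma$ at codewords of points in $K$. Treating $v$ and $\pi$ as independent variables, define

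$$\mathcal L^j(\xi,v,\pi)=(C_{T'}v_{T'}+c_{T'})_j+\sum_{t=1}^{T'}\big\langle\pi^j_t,\ q_t(v_{t-1})-v_t\big\rangle .$$

At the correct values of $v$ and $\pi$, the forward recursion and (9) give

$$\mathcal L^j=F_j(\xi),\qquad\partial_\pi\mathcal L^j=0,\qquad\partial_{v_t}\mathcal L^j=0\ \ (t\ge1),\qquad\partial_\xi\mathcal L^j=\nabla F_j(\xi). \tag{10}$$

*Step 3: preparation.* Run $\mathcal F$, carrying $\xi$ and all node values computed so far. Then compute the scaled adjoints $\pi/\Theta$ backwards by (9), again carrying everything. Each backward step is a program step with $O(n)$ nodes. Indeed, it needs only entries of $\pi_t^j/\Theta$ and, for each node of $m_t$, at most two products of such an entry with a coordinate of $u_{t-1}$. Those coordinates are affine in the carried values.

Finish with one step whose nodes are exactly copies of $\xi$, $v$ and $\pi/\Theta$. Its state consists of these values and the affine functions $u_t=C_tv_t+c_t$ of them. The preparation has at most $2T'+1$ steps, $O(n)$ nodes per step, and bounded states.

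*Step 4: evaluation.* Append three steps.

- **Step I** computes all monomials $m_t(u_{t-1})$ afresh and copies $v$ and $\pi/\Theta$. Its state consists of the residuals $m_t(u_{t-1})-v_t$, the scaled adjoints, and $C_{T'}v_{T'}+c_{T'}$.
- **Step II** multiplies each residual by its scaled adjoints and copies $C_{T'}v_{T'}+c_{T'}$. Its state is $(\mathcal L^j)_{j\le5}$.
- **Step III** copies these five numbers.

The block computes $F$ exactly. Its states are bounded, since the residuals vanish in the unperturbed run.

*Step 5: sensitivities.* The derivative of the final output with respect to each $\mathcal L^j$ is $O(1/M)$. By (10), every preparation node that does not carry $\xi$ has sensitivity zero, because it affects only $v$ and $\pi$. By (7) and (10), nodes carrying $\xi$ have sensitivity $O(\Gamma/M)$. The preparation thus contributes at most $CnT'\Gamma^2/M^2\le C(n\Gamma/M)^2$ to (4).

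Each node in Steps I and II has sensitivity $O(\Theta/M)=O(\Gamma)$. Hence

$$\gamma_{\rm I}^2\le Cn\Gamma^2,\qquad\gamma_{\rm II}^2\le Cn\Gamma^2,\qquad\gamma_{\rm III}^2\le C/M^2 .$$

*Step 6: gains.* Take $B_{\rm I}=n\Gamma$, $B_{\rm II}=(n\Gamma)^{r+1}$ and $B_{\rm III}=1$. Up to constants, the three steps contribute to (4) at most

$$\frac{n\cdot n\Gamma^2}{B_{\rm I}^2}=1,\qquad\frac{nB_{\rm I}^{2r}\cdot n\Gamma^2}{B_{\rm II}^2}=1,\qquad\frac{nB_{\rm II}^{2r}}{M^2}\le\frac{(n\Gamma)^{2(r^2+r+1)}}{M^2}.$$

The middle block therefore contributes at most $C$ provided $M\ge(n\Gamma)^{r^2+r+1}$. Since $n\le s_f+C\log M$, this holds for some $M\in\mathcal M$ with $\log M=O(\log(s_f\Gamma))$. Also $\beta_{\rm III}=O(1)$, so the bounds for the remaining blocks are unchanged.

*Step 7: assembly.* Before storage, the network has depth $O(T_f+\log(s_f\Gamma))$ and width $O(s_f+\log\Gamma)$. By (8), these are $O(h_T\log(wR))$ and $O(h_T(w+\log R))$. Lemma 13 pads the network to any larger depth. For $\sigma(z)=z^r$, repeating the neurons of the first block as in Section B.3 gives the factor $\delta$. □

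## C Finite Datasets

### C.1 Removing the Gradient Term Near a Finite Set

We enlarge $C_0$ so that the construction of Section B.3 also fits when there are $2d_0$ inputs.

**Lemma 14.** *Let $Z\subset Q$ be finite and $\zeta>0$. There are a neighborhood $U$ of $Z$ and a constant $C'$, depending only on $\sigma,Z,\zeta$, with the following property. Let $K\subseteq Q$ be compact, and let $f$ be a polynomial with $|f|\le1$ on $K$. At every sufficiently large depth, some network of widths at most $C_0d_0$ represents $f$ and satisfies*

$$|\nabla_\theta p_\theta|^2\le C+\zeta|\nabla f|^2\quad\text{on }K\cap U,\qquad|\nabla_\theta p_\theta|^2\le C+C'|\nabla f|^2\quad\text{on }K.$$

*Here $C$ depends only on $\sigma$ and $d_0$.*

*Proof.* *Step 1: an auxiliary coordinate.* Let $\Lambda>0$ be large. Choose a polynomial $q$ with $|q|\le1$ on $[-1,1]$ such that $q=0$ and $q'=\Lambda$ at every coordinate of every point of $Z$. To obtain it, take a smooth function with these values and slopes that is bounded by $1/2$. Approximate it in $C^1$ by a polynomial, and correct the small remaining errors by Hermite interpolation.

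Applying $q$ coordinatewise, put

$$\tilde f(x,y)=f\big(x+(y-q(x))/\Lambda\big).$$

On the graph $y=q(x)$ we have $\tilde f=f(x)$ and

$$\partial_{x_i}\tilde f=\big(1-q'(x_i)/\Lambda\big)\,\partial_if,\qquad\partial_{y_i}\tilde f=\partial_if/\Lambda .$$

Take the program of Section B.3 for $\tilde f$ on the graph of $q$ over $K$. Its first block costs at most $C|\nabla\tilde f|^2$, and the rest costs at most $C$. On $Z$, the first quantity equals $C|\nabla f|^2/\Lambda^2$. Choose $\Lambda$ so that the corresponding contribution to (4) is at most $\zeta|\nabla f|^2/4$.

*Step 2: the prefix.* Precede this program by a narrow program computing $(x,\Xi\,q(x))$, where $\Xi>0$ enters only in the last affine map. Arrange its earlier states to be bounded by one on $Q$, as in Section B.3. Then add one step, of gain one, that copies $(x,\Xi q(x))$ and produces the state $(x,q(x))$.

Every sensitivity in the prefix has the form $\langle\nabla f(x),\psi(x)\rangle$, with $\psi$ a polynomial map independent of $f$. Before the copying step, $\psi$ is also independent of $\Xi$. Choose the gains of these earlier steps successively, each large in terms of the preceding one, so that together they contribute at most $\zeta|\nabla f|^2/4$ to (4) on $Z$.

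On $Z$, the state $(x,\Xi q(x))=(x,0)$ is bounded independently of $\Xi$. In the copying step, the $x$-nodes have sensitivity zero there, and the other nodes have sensitivities $\partial_if/(\Lambda\Xi)$. For large $\Xi$, this step contributes at most $\zeta|\nabla f|^2/4$.

*Step 3: other inputs.* By continuity, there is a neighborhood $U$ of $Z$, independent of $f$, on which $|\Xi q(x)|_\infty\le1$ and the three contributions sum to at most $\zeta|\nabla f|^2$.

On the rest of $K$, Lemma 11 applies to the copying step with a constant depending on $\Xi$. This affects only the copying step and the first step after it, both of which have cost bounded by a multiple of $|\nabla f|^2$. The three contributions are thus at most $C'|\nabla f|^2$. All later blocks contribute at most $C$ throughout $K$. □

### C.2 Proofs of Theorem 5 and Proposition 6

For Theorem 5, apply Lemma 14 with $K=Z=\{x_1,\dots,x_N\}$ and $\zeta=(1+\max_n|\nabla f(x_n)|^2)^{-1}$. □

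For Proposition 6, take

$$f_n(x)=\frac{\int_0^x(1-t^2)^n\,dt}{\int_0^1(1-t^2)^n\,dt}.$$

These polynomials are bounded by one on $[-1,1]$. Their energy is of order $\sqrt n$, while their energy outside any fixed neighborhood of zero tends to zero. Lemma 14 with $Z=\{0\}$ and $K=Q$ gives

$$\limsup_{h\to\infty}S_{h,d}(f_n)\le2C+2\zeta\,\mathcal E(f_n)+o(1)\qquad(n\to\infty).$$

Divide by $\mathcal E(f_n)$ and let $n\to\infty$. Since $\zeta>0$ is arbitrary, the claim follows. □

### C.3 Proof of Proposition 7

Let $a<r$ be an exponent that occurs in $\sigma$. By the Vandermonde determinant, both $z^a$ and $z^r$ are linear combinations of $\sigma(z),\sigma(2z),\dots,\sigma((r+1)z)$. A bias-free layer can therefore compute either power.

Choose $k\ge1$ with $r^k\ge N-1$. Since the inputs are nonzero and pairwise non-parallel, products of linear forms give homogeneous polynomials $u_1,\dots,u_N$ of degree $r^k$ such that $u_n(x_m)$ is one for $m=n$ and zero otherwise. Each is a combination of $r^k$-th powers of linear forms, so $k$ layers compute all of them. Append any positive number of layers $u_n\mapsto u_n^r$. These preserve the values on the data.

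Two further layers can apply to each coordinate the polynomial

$$\phi(z)=\Big(\frac{rz^a-az^r}{r-a}\Big)^r\quad\text{if }a\ge1,\qquad\phi(z)=1-(1-z^r)^r\quad\text{if }a=0 .$$

In the second case, constants are available because $\sigma(0)\ne0$. In both cases, $\phi(0)=0$, $\phi(1)=1$ and $\phi'(0)=\phi'(1)=0$.

Output $\sum_ny_n\phi(u_n)$, where $y_n$ are the labels. This network interpolates. On the data, $g_j=0$ for every layer $j$ preceding the two layers that compute $\phi$. The three remaining terms of (1) do not depend on the number of appended layers. The Hessian trace is therefore bounded independently of the depth. □
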